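# Identifiability and Minimax Rates for Ultrahigh-Dimensional Additive Hazards Models under Time-Averaged Positivity

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Additive hazards regression; Identifiability; Minimax rate; Structure identification; Time-dependent covariates.

*MSC 2020:* Primary 62N02; secondary 62G05, 62C20.

**Abstract:** We ask whether the effect of a time-dependent covariate can be separated from an unspecified baseline hazard when only its time-averaged density is assumed positive. Suppose that the effects have Hölder smoothness ς, that each time-averaged density is bounded below, and that the rth power of each density is integrable over time and covariate value, where 1 ≤ r ≤ 2. We prove that identifiability is guaranteed if and only if ς + r ≥ 2. For ς + r > 2, r > 1 and ς > 1/2, we determine the minimax rates for estimation, variable selection and structure identification in sparse ultrahigh-dimensional models. The exponent changes form at ς = 1 and takes its classical value only at r = 2. The rates are attained through a confidence set that is valid in finite samples for every covariate distribution and does not use r.

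## 1. INTRODUCTION

The additive hazards model describes covariate effects as risk differences. The estimating equation of Lin & Ying (1994) eliminates the baseline hazard by comparing subjects who are at risk at the same time, and it underlies the high-dimensional theory of Gaïffas & Guilloux (2012) and Lin & Lv (2013). Liu, Liu, Su, & Zhao (2021) considered the model

$$\lambda(t\mid \mathbf Z(t))=\lambda_0(t)+\sum_{j=1}^p g_j(Z_j(t)),\tag{1}$$

with components of Hölder smoothness $\varsigma>1/2$, and sought to classify each effect as absent, linear or nonlinear. Their identifiability condition is unusually mild. The density $f_t$ of $\mathbf Z(t)$ need only satisfy

$$\int f_t(\mathbf z)\,dt>0 .\tag{2}$$

Every covariate value must occur during follow-up, but the cohort may occupy a small range at any given time. This is natural for a dose that is escalated by protocol, or an exposure that is largely shared by all subjects.

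Liu et al. (2021, Proposition 1) use (2) to decompose $\sum_jg_j$ uniquely into linear and nonlinear parts. That statement does not involve $\lambda_0$, and it leaves a prior question open. If the cohort moves through the covariate space together, can the effect of a covariate be distinguished from the effect of time, and how accurately?

The existing rate theory excludes this situation. Bischofberger et al. (2025) obtained the univariate rate for (1) in fixed dimension, with an exposure density bounded above and away from zero. Ferrere, Gamboa, & Loubes (2026) also use two-sided density bounds for additive regression in growing dimension. Wahl (2014) allows complex nuisance components but requires a positive angle between the component spaces. Under (2), that angle can be zero. Qualitative identification of additive components has been studied through differentiability (Newey, Powell, & Vella, 1999) and measurable separability (Florens et al., 2008). Huang (2026) gives thresholds for spatial confounding in terms of the roughness of a covariate field. We know of no earlier result that determines the trade-off between the smoothness of an effect and the concentration of the design.

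This paper makes three contributions. First, we show that (2) guarantees identifiability exactly when $\varsigma\ge1$. Under an $L^r$ bound on the marginal densities, the threshold becomes $\varsigma+r\ge2$. Second, we prove a sharp inequality that bounds a function by its variation among subjects observed at the same time. Its exponent is

$$\kappa=\kappa(\varsigma,r)=\begin{cases}\dfrac{\varsigma+r-2}{2\varsigma+r-1},&2-r<\varsigma\le1,\\[3mm] \dfrac{\varsigma(r-1)}{2\varsigma(r-1)+3-r},&\varsigma\ge1 .\end{cases}\tag{3}$$

Third, we show that the minimax squared risk with $s$ important variables is of order $s(\log p/n)^{2\kappa}$. The signal strength needed to recover the variables and their structure is of order $(\log p/n)^\kappa$. Here $s$ may grow polynomially, the covariates may be dependent, and their distribution is unknown.

Section 2 gives the model and the procedure, and Section 3 states the main results. Section 4 describes the least favourable designs, and Section 5 discusses limitations. All proofs are in the Appendix.

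## 2. ESTIMATION PROCEDURE

### 2.1. Model setting

We scale the follow-up period and the range of each covariate to $[0,1]$. There are $n$ independent and identically distributed subjects. Each has a failure counting process $N$, a predictable at-risk indicator $Y$ and a predictable covariate process $\mathbf Z$, whose law we call the design. The intensity of $N$ is $Y(t)\lambda(t\mid\mathbf Z(t))$, where (1) holds, $\lambda_0$ is measurable, and $0\le\lambda(t\mid\mathbf Z(t))\le\bar\lambda$.

We write $\|\cdot\|$ for the $L_2[0,1]$ norm, $|B|$ for Lebesgue measure, and $\operatorname{osc}(u)=\max u-\min u$. For $\varsigma>0$ and $k=\lceil\varsigma\rceil-1$, let $\mathcal H(L)$ consist of the functions with

$$\int_0^1u(z)\,dz=0,\qquad \sum_{i=0}^k\|u^{(i)}\|_\infty+\sup_{y\ne z}\frac{|u^{(k)}(y)-u^{(k)}(z)|}{|y-z|^{\varsigma-k}}\le L .$$

The centring implies $\|u\|_\infty\le\operatorname{osc}(u)$. The true vector $\mathbf g$ lies in $\mathcal G_s$, the set of elements of $\mathcal H(L)^p$ with at most $s\ge1$ nonzero components. With $\mathcal L=\{z\mapsto\beta(z-1/2):\beta\in\mathbb R\}$, the important, nonlinear and linear variables are indexed by

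$$\mathcal A=\{j:g_j\neq0\},\qquad\mathcal C=\{j:g_j\notin\mathcal L\},\qquad\mathcal B=\mathcal A\setminus\mathcal C .$$

**Proposition 1** *(Identifiability under positivity alone).*

*(i) Let $\varsigma\ge1$. If (2) holds almost everywhere and $P\{Y(t)=1\mid\mathbf Z(t)\}>0$ almost surely for almost every $t$, then the law of the data determines $\mathbf g$.*

*(ii) Let $\varsigma<1$. There are a design with $\int_0^1f_t\,dt=1$ almost everywhere and a nonlinear $u\in\mathcal H(L/2)$ such that $u(Z_1(t))$ is nonrandom. Thus $g_1$ and $g_1+u$ generate the same data, with different baseline hazards.*

After the change of variable $z\mapsto2z-1$, the function in (ii) is odd and vanishes near zero. It therefore has the form $z\tilde\phi(z)$, with the smoothness and centring used by Liu et al. (2021). For $1/2<\varsigma<1$, consistent structure identification in their setting needs more than (2).

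### 2.2. Paired estimating functions

Group the subjects into disjoint pairs, and mark the members of pair $i$ by one and two primes. For vectors $\mathbf u,\mathbf v$ of $p$ functions, define

$$X_i(\mathbf u,t)=Y_i'(t)Y_i''(t)\sum_{j=1}^p\{u_j(Z'_{ij}(t))-u_j(Z''_{ij}(t))\},$$

$$b_i(\mathbf u)=\int_0^1X_i(\mathbf u,t)\,d(N_i'-N_i'')(t),\qquad V_i(\mathbf u,\mathbf v)=\int_0^1X_i(\mathbf u,t)X_i(\mathbf v,t)\,dt .$$

Up to a constant factor, $b_i(\mathbf u)-V_i(\mathbf u,\mathbf g)$ is the Lin–Ying score of the pair. It is a martingale integral, because the baseline cancels.

For the procedure we assume $\varsigma>1/2$ and fix $\sigma\in(1/2,\varsigma\wedge1)$. On centred functions, define the Hilbert norm

$$|u|_\sigma^2=A_\sigma\int_0^1\!\!\int_0^1\frac{|u(y)-u(z)|^2}{|y-z|^{1+2\sigma}}\,dy\,dz .$$

By the Sobolev embedding (Di Nezza, Palatucci, & Valdinoci, 2012, Theorem 8.2), we may choose $A_\sigma$ so that $\operatorname{osc}(u)\le|u|_\sigma$. Put $\|\mathbf u\|_{(q)}=(\sum_j|u_j|_\sigma^q)^{1/q}$. Then

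$$|X_i(\mathbf u,t)|\le\|\mathbf u\|_{(1)},\qquad |u_j(z)|\le\|\mathbf u\|_{(1)} .\tag{4}$$

### 2.3. Sequential weighting algorithm

The best weights for estimating $g_j(z)$ depend on the design. Choosing them from all the risk sets would destroy predictability, so we compute the weight of each pair from the preceding pairs.

Let $n\ge4$, $m=\lfloor n/4\rfloor$, $x=\log(6pn^3)$ and $q=1+1/x$. One pass takes a nonempty compact set $\mathcal S\subset\mathcal G_s$ and $m$ unused pairs. All selections are taken to be measurable.

**Step 1.** Choose $\tilde{\mathbf g}\in\mathcal S$. Let $\mathcal U$ be the closed convex hull of $\mathcal S-\mathcal S$, and let $R=1\vee\max_{\mathbf u\in\mathcal U}\|\mathbf u\|_{(1)}$.

**Step 2.** For each $j\le p$ and $z,\xi\in\{1/n,2/n,\dots,1\}$, compute successively

$$\mathbf u^i=\arg\min_{\mathbf v\in\mathcal U}\Big[32x\|\mathbf v\|_{(q)}^2+\sum_{k<i}\{V_k(\mathbf u^k,\mathbf v)-\xi v_j(z)\}\Big],\qquad i=1,\dots,m.\tag{5}$$

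**Step 3.** For each such triple, put $Q_i=V_i(\mathbf u^i,\mathbf u^i)$ and

$$\hat\ell_{jz\xi}=\tilde g_j(z)+\frac1{m\xi}\sum_{i=1}^m\{b_i(\mathbf u^i)-V_i(\mathbf u^i,\tilde{\mathbf g})\},$$

$$\hat D_{jz\xi}=\frac1m\sum_{i=1}^m\Big\{u^i_j(z)-\frac{Q_i}{2\xi}\Big\}+\frac\xi4+\frac{(33R^2+8\bar\lambda)x}{m\xi}.$$

**Step 4.** Return the set of $\mathbf h\in\mathcal S$ with $|h_j(z)-\hat\ell_{jz\xi}|\le\hat D_{jz\xi}$ for all triples. If this set is empty, return $\mathcal S$.

We apply one pass to $\mathcal G_s$ and a second pass to its output. Call the result $\hat{\mathcal S}$, let $\hat{\mathbf g}$ be any element of it, and set

$$\hat{\mathcal A}=\{j:h_j\ne0\text{ for all }\mathbf h\in\hat{\mathcal S}\},\quad\hat{\mathcal C}=\{j:h_j\notin\mathcal L\text{ for all }\mathbf h\in\hat{\mathcal S}\},\quad\hat{\mathcal B}=\hat{\mathcal A}\setminus\hat{\mathcal C}.$$

The construction borrows several ideas. Deriving optimal weights from a modulus of continuity is due to Donoho & Liu (1991) and Donoho (1994). Predictable debiasing weights were used by Deshpande et al. (2018), and regret bounds were converted into confidence sets by Abbasi-Yadkori, Pál, & Szepesvári (2012). The update (5) is the follow-the-regularized-leader rule (Shalev-Shwartz, 2012), applied here to the extremal problem that defines the modulus.

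## 3. ASYMPTOTIC PROPERTIES

Let $f_{jt}$ be the density of $Z_j(t)$, and define

$$\mathcal E_j(u)=\int_0^1\operatorname{Var}\{u(Z_j(t))\}\,dt .$$

This measures the part of $u$ that a baseline hazard cannot absorb. We use three conditions, with positive constants $\pi_0,c_0,M,\rho$ and $r\in[1,2]$.

**Condition 1.** $P\{Y(t)=1\mid\mathbf Z(t)\}\ge\pi_0$ almost surely, for almost every $t$.

**Condition 2.** For every $j$, $\int_0^1f_{jt}(z)\,dt\ge c_0$ for almost every $z$, and $\int_0^1\!\int_0^1f_{jt}(z)^r\,dz\,dt\le M$.

**Condition 3.** For every $j$ and all continuous $u_1,\dots,u_p$, $\int_0^1\operatorname{Var}\{\sum_ku_k(Z_k(t))\}\,dt\ge\rho\,\mathcal E_j(u_j)$.

Condition 1 is the usual at-risk assumption. Condition 3 prevents the covariates from being confounded with each other, and places no restriction on their confounding with time. It holds with $\rho=1$ when the coordinates are independent at each time. It also holds for Gaussian copulas whose correlation matrices have all eigenvalues at least $\rho$ (Guo & Zhang, 2022).

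The second part of Condition 2 limits how long the cohort stays concentrated. It is automatic for $r=1$. For $r=2$, it corresponds to the Hilbert–Schmidt condition of backfitting theory (Breiman & Friedman, 1985). If $Z_j(t)=\mu(t)+\gamma(t)\eta$, where $\eta$ has a bounded density, it amounts to $\int\gamma(t)^{1-r}dt<\infty$. The scale factors $t$ and $t^3$ in Example 3 of Liu et al. (2021) permit only $r<2$ and $r<4/3$, respectively.

Below, $c$ and $C$ are positive constants that depend only on $\varsigma,\sigma,L,\bar\lambda$ and the constants in the conditions.

**Theorem 1** *(Identifiability threshold). Under Conditions 1–3, the law of the data determines $\mathbf g$ whenever $\varsigma+r\ge2$. If $\varsigma+r<2$, the unidentified model of Proposition 1(ii) satisfies Conditions 1–3 with a finite $M$.*

**Theorem 2** *(Stability). Suppose that Condition 2 holds with $r>1$ and $\varsigma+r>2$. With $\kappa$ as in (3),*

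$$\operatorname{osc}(u)\le C\,\mathcal E_j(u)^\kappa\qquad\text{for all }u\in\mathcal H(2L).$$

*If $c_0\le1$ and $M\ge3$, no larger exponent is valid uniformly over these designs.*

Some values of $\kappa$ are shown below.

| | $r=1.2$ | $r=1.5$ | $r=2$ |
|---|---|---|---|
| $\varsigma=3/4$ | not identifiable | 1/8 | 3/10 |
| $\varsigma=1$ | 1/11 | 1/5 | 1/3 |
| $\varsigma=2$ | 2/13 | 2/7 | 2/5 |

Put $\epsilon_n=\log(np)/n$ and $\theta=1-\sigma/\varsigma$. Define the signal strength by

$$d(\mathbf g)=\min_{j\in\mathcal A}\|g_j\|\ \wedge\ \min_{j\in\mathcal C}\inf_{l\in\mathcal L}\|g_j-l\| ,$$

where an empty minimum is infinite.

**Theorem 3** *(Coverage, estimation and selection). Let $\varsigma>1/2$.*

*(i) For every design, with probability at least $1-1/n$, we have $\mathbf g\in\hat{\mathcal S}$, and hence $\hat{\mathcal A}\subset\mathcal A$ and $\hat{\mathcal C}\subset\mathcal C$.*

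*Suppose further that Conditions 1–3 hold with $r>1$ and $\varsigma+r>2$, and that*

$$s\le\epsilon_n^{-\kappa\theta/(1+2\kappa\theta)} .\tag{6}$$

*Then, with probability at least $1-1/n$:*

*(ii) $\max_j\|h_j-g_j\|_\infty\le C\epsilon_n^\kappa$ for every $\mathbf h\in\hat{\mathcal S}$;*

*(iii) if $d(\mathbf g)>C\epsilon_n^\kappa$, then $(\hat{\mathcal A},\hat{\mathcal B},\hat{\mathcal C})=(\mathcal A,\mathcal B,\mathcal C)$.*

Part (i) controls false discoveries even in unidentified models. The procedure uses none of $r,M,c_0,\rho,\pi_0$, and the next theorem shows that knowing them would not improve the rate.

**Theorem 4** *(Minimax optimality). Fix $\varsigma>1/2$ and $r\in(1,2]$ with $\varsigma+r>2$. Fix $c_0,\rho\le1$, $M\ge3$ and $\pi_0\le e^{-\bar\lambda}$. Let $\mathcal P$ be the set of models of Section 2.1 that satisfy Conditions 1–3. Suppose that $p\ge n$, $\log p=o(n)$ and (6) holds. Then, for all large $n$:*

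*(i)* $$\inf_{\check{\mathbf g}}\sup_{P\in\mathcal P}E_P\sum_{j=1}^p\|\check g_j-g_j\|^2\asymp s\Big(\frac{\log p}n\Big)^{2\kappa};$$

*(ii) every estimator of $\mathcal A$, and every estimator of $\mathcal C$, is wrong with probability at least $1/2$ under some $P\in\mathcal P$ with $d(\mathbf g)\ge c(\log p/n)^\kappa$.*

*The lower bounds hold even if the design is known and satisfies (2), the whole covariate paths are observed, and there is no censoring before time 1.*

For regular designs, sparse additive regression has the rate $s\{n^{-2\varsigma/(2\varsigma+1)}+\log(p/s)/n\}$ (Raskutti, Wainwright, & Yu, 2012), so the costs of smoothing and selection add. In Theorem 4 they compound, even at $r=2$. Example 1 below shows that this happens with marginal densities bounded by 2.

## 4. LEAST FAVOURABLE DESIGNS

Let $\{I_k\}$ be a finite or countable family of disjoint intervals that covers $[0,1]$ up to a null set. Its *block design* is defined as follows. Give each tuple $(k_1,\dots,k_p)$ a left-open, right-closed time interval of length $\prod_j|I_{k_j}|$, and place these intervals end to end. During that interval, set

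$$Z_j(t)=\inf I_{k_j}+|I_{k_j}|\,\eta_j ,$$

where the $\eta_j$ are independent uniform variables on $(0,1)$, drawn at time zero. Censoring occurs only at time 1.

Then $\int_0^1 f_t\,dt=1$ almost everywhere, and Conditions 1 and 3 hold with $\pi_0=e^{-\bar\lambda}$ and $\rho=1$. Coordinate $j$ spends total time $|I_k|$ uniformly distributed on $I_k$, so

$$\int_0^1\!\!\int_0^1 f_{jt}^r\,dz\,dt=\sum_k|I_k|^{2-r},\qquad\mathcal E_j(u)=\sum_k\min_{y\in\mathbb R}\int_{I_k}(u(z)-y)^2dz.\tag{7}$$

In the examples, $a>0$ is a small constant, $w\downarrow0$, and $u$ is centred by subtracting its integral. The function $\phi$ is smooth and nondecreasing, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1,\infty)$.

**Example 1** ($r=2$). Use the two halves of $[0,1]$, and let $u(z)=aw^\varsigma\phi\{(z-1/2)/w\}$. Subjects with low and high values of the covariate are never observed at the same time.

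**Example 2** ($r<2$, $\varsigma\ge1$). Let $K=\lfloor w^{r-2}/2\rfloor$ and $\ell=Kw$. Cut $[1/4,1/4+\ell]$ into $K$ intervals of length $w$, and add the two outer intervals. Let $u(z)=a\ell^\varsigma\phi\{(z-1/4)/\ell\}$. For $p=1$, this describes a titration period in which all subjects pass through the intermediate doses almost together.

**Example 3** ($r<2$, $2-r<\varsigma<1$). Let $\omega=2^{-1/\varsigma}<1/2$. Starting from $[0,1]$, repeatedly replace each interval by its two end intervals of relative length $\omega$. Stage $k$ of this Cantor construction has $2^k$ intervals of length $\omega^k$. Let $\phi_k$ be the distribution function of the uniform law on their union.

Put $C_1=\sum_{i\ge0}(2\omega^{2-r})^{-i}$, which is finite because $\varsigma>2-r$. Take the largest $k$ with $C_12^kw^{2-r}\le1$, and let $\ell=w\omega^{-k}$. Map the stage-$k$ intervals and the gaps between them affinely onto $[1/4,1/4+\ell]$, and add the two outer intervals. Let $u(z)=a\ell^\varsigma\phi_k\{(z-1/4)/\ell\}$.

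In Example 2 with $r=1$, $\operatorname{osc}(u)$ stays bounded away from zero while $\mathcal E_j(u)\to0$. By the divergence bound (A.6) below, condition (2) alone therefore permits no uniformly consistent estimator, however smooth the effects are.

## 5. DISCUSSION

Under time-averaged positivity, the baseline hazard can absorb contrasts between covariate values that are not observed simultaneously. Those contrasts must be recovered from smoothness. Theorems 1–4 determine when this is possible and what it costs.

The rates are worst-case rates over designs, and a particular design may be much easier. Our procedure requires $\varsigma$ and upper bounds $L,\bar\lambda,s$, and we make no claim about its computational efficiency. We have not shown that the sparsity range (6) is the largest possible. We have also not determined the rate on the boundary $\varsigma+r=2$, or whether penalized sieve least squares attains (3).

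## APPENDIX

Throughout, $\alpha=\varsigma\wedge1$. For a continuous $u$, let $\nu(B)=|u^{-1}(B)|$. If $|u(y)-u(z)|\le H|y-z|^\alpha$ for all $y,z$, then every open interval $J$ in the range of $u$ satisfies

$$|J|\le H\nu(J)^\alpha .\tag{A.1}$$

Indeed, by continuity there are two points at which $u$ takes the endpoint values of $J$ and between which it stays in $J$.

**Proof of Proposition 1.** (i) Suppose that two parameter values give the same law. Let $\mathbf u$ be the difference of their effect vectors, and let $U(\mathbf z)=\sum_ju_j(z_j)$. The law determines the intensity. Hence there is a function $h$ such that, for almost every $t$, $U(\mathbf Z(t))=h(t)$ almost surely on $\{Y(t)=1\}$. By the at-risk assumption,

$$U(\mathbf Z(t))=h(t)\quad\text{almost surely, for almost every }t.\tag{A.2}$$

Since $\mathbf Z(t)$ has a density, $h(t)$ lies in the countable set $\mathcal Y=\{y:|\{U=y\}|>0\}$. Integrating over $t$ and using (2) shows that $U\in\mathcal Y$ almost everywhere. By Fubini's theorem, each $u_j$ takes countably many values outside a null set. A Lipschitz function maps null sets to null sets, so the range of $u_j$ is an interval of measure zero. Thus $u_j$ is constant, and centring gives $u_j=0$.

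(ii) Use the Cantor construction of Example 3, which is defined for every $\varsigma<1$. If $\omega^{i+1}<|y-z|\le\omega^i$ with $i<k$, the interval between $y$ and $z$ meets at most two stage-$i$ intervals. Therefore

$$|\phi_k(y)-\phi_k(z)|\le2\cdot2^{-i}\le4|y-z|^\varsigma .\tag{A.3}$$

For $|y-z|\le\omega^k$, the final bound in (A.3) also holds, because $\phi_k$ has slope at most $\omega^{k(\varsigma-1)}$. It passes to the limiting Cantor function $\phi_\infty$.

Let $u=a(\phi_\infty-1/2)$, which is centred by symmetry and lies in $\mathcal H(L/2)$ for small $a$. The gaps of the Cantor set have total length one, and $u$ is constant on each gap. Under their block design, $u(Z_1(t))$ is a bounded nonrandom function of $t$. Subtracting it from $\lambda_0$ and adding $u$ to $g_1$ leaves the intensity unchanged. ∎

The proofs of the theorems use six lemmas. The first bounds the number of separated levels that a function can occupy.

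**Lemma A.1** *(Counting levels). Assume Condition 2. Let $u$ be continuous and let $\eta,w>0$. Suppose that $y_1,\dots,y_K$ are at least $6\eta$ apart and that $\nu([y_k-\eta,y_k+\eta])\ge w$ for each $k$. Then*

$$c_0K\le\frac{12\,\mathcal E_j(u)}{w\eta^2}+16Mw^{r-2}.$$

*Proof.* Let $P_t$ be the law of $Z_j(t)$. Write $h(t)$ and $v(t)$ for the mean and variance of $u$ under $P_t$, and put $F(t)=\int f_{jt}^r\,dz$. Let $\eta_i=(3-2^{1-i})\eta$ for $i\ge0$.

Fix $k$, and take the largest $i$ with $\nu([y_k-\eta_i,y_k+\eta_i])\ge4^iw$. It exists because $i=0$ qualifies and $\nu$ is finite. Put $W=4^iw$, $\zeta=2^{-i-1}\eta$ and

$$A_k=\{z:|u(z)-y_k|\le\eta_i\},\qquad B_k=\{z:|u(z)-y_k|\le\eta_i+2\zeta\},$$

$$T_k=\{t:|h(t)-y_k|\le\eta_i+\zeta\}.$$

Since $\eta_i+2\zeta=\eta_{i+1}$, we have $|A_k|\ge W$ and $|B_k|\le4W$.

If $t\notin T_k$ and $z\in A_k$, then $|u(z)-h(t)|>\zeta$. With $e_k=\int_0^1\int_{A_k}(u-h(t))^2\,dP_t\,dt$, it follows that

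$$c_0W\le\int_0^1P_t(A_k)\,dt\le|T_k|+\zeta^{-2}e_k .$$

If $t\in T_k$, Chebyshev's inequality gives $P_t(B_k^c)\le v(t)/\zeta^2$. Hölder's inequality gives $P_t(B_k)^r\le(4W)^{r-1}F(t)$. One of these two probabilities is at least $1/2$, so

$$1\le2\zeta^{-2}v(t)+16W^{r-1}F(t),\qquad t\in T_k .$$

Integrate this over $T_k$, substitute into the previous display, and divide by $W$. As $W\zeta^2=w\eta^2/4$ and $W^{r-2}\le w^{r-2}$, we obtain

$$c_0\le\frac4{w\eta^2}\Big(e_k+2\int_{T_k}v\,dt\Big)+16w^{r-2}\int_{T_k}F\,dt .$$

The sets $A_k$ are disjoint, and so are the sets $T_k$, because all the radii are less than $3\eta$. Summing over $k$ proves the lemma. ∎

**Lemma A.2** *(Interpolation). Let $u\in\mathcal H(2L)$ and $\delta=\operatorname{osc}(u)$. If $\varsigma>1$, then $\|u'\|_\infty\le C\delta^{1-1/\varsigma}$. If $\varsigma>1/2$, then $|u|_\sigma\le C\delta^\theta$.*

*Proof.* Assume $\delta>0$. For the first claim, take an interval of length $y=(\delta/4L)^{1/\varsigma}\le1$ that contains $z$. On it, the Taylor polynomial of $u$ at $z$ is bounded by $\delta+Cy^\varsigma\le C\delta$. Markov's inequality for polynomials gives $|u'(z)|\le C\delta/y$.

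For the second claim, let $H$ be the $\alpha$-Hölder constant of $u$. Then

$$|u|_\sigma^2\le C\int_0^\infty(Hy^\alpha\wedge\delta)^2y^{-1-2\sigma}dy\le CH^{2\sigma/\alpha}\delta^{2-2\sigma/\alpha}.$$

Use $H\le2L$ when $\varsigma\le1$, and the first claim when $\varsigma>1$. ∎

Together with the Arzelà–Ascoli theorem, this shows that the sets in Section 2.3 are compact for $\|\cdot\|_{(1)}$. Hence the minima in (5) exist.

**Lemma A.3** *(Regret). Fix a triple $(j,z,\xi)$ and let $G_i(\mathbf v)=\xi v_j(z)-V_i(\mathbf u^i,\mathbf v)$. For all $\mathbf v\in\mathcal U$,*

$$\Big|\sum_{i=1}^mG_i(\mathbf v)\Big|\le32xR^2+\sum_{i=1}^m\Big\{\xi u_j^i(z)-\frac34Q_i+\frac{\xi^2}4\Big\}.$$

*Proof.* Ball, Carlen, & Lieb (1994) show that, in $L_q$ with $1\le q\le2$,

$$\|f+g\|_q^2+\|f-g\|_q^2\ge2\|f\|_q^2+2(q-1)\|g\|_q^2 .$$

This applies to $\|\cdot\|_{(q)}$, since a separable Hilbert space embeds isometrically in $L_q$ through Gaussian variables. Also $\|\cdot\|_{(1)}\le p^{1-1/q}\|\cdot\|_{(q)}\le e\|\cdot\|_{(q)}$. Because $32x(q-1)/4=8>e^2$, the objective $\Phi_i$ in (5) satisfies

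$$\Phi_i\Big(\frac{\mathbf u+\mathbf v}2\Big)\le\frac{\Phi_i(\mathbf u)+\Phi_i(\mathbf v)}2-\|\mathbf u-\mathbf v\|_{(1)}^2 .$$

Minimality of $\mathbf u^i$ then gives $\Phi_i(\mathbf v)\ge\Phi_i(\mathbf u^i)+2y^2$, where $y=\|\mathbf v-\mathbf u^i\|_{(1)}$. By (4) and the Cauchy–Schwarz inequality, $|G_i(\mathbf v-\mathbf u^i)|\le(\xi+Q_i^{1/2})y$. Since $\Phi_{i+1}=\Phi_i-G_i$, minimizing over $y$ yields

$$\min_{\mathcal U}\Phi_{i+1}\ge\min_{\mathcal U}\Phi_i-G_i(\mathbf u^i)-(\xi^2+Q_i)/4 .$$

Sum over $i$, and use $\min\Phi_1=0$ and $\Phi_{m+1}(\mathbf v)\le32xR^2-\sum_iG_i(\mathbf v)$. This bounds $\sum_iG_i(\mathbf v)$ from above. The symmetry of $\mathcal U$ gives the absolute value. ∎

**Lemma A.4** *(Coverage). Suppose that $\mathbf g\in\mathcal S$. For each triple, $|\hat\ell_{jz\xi}-g_j(z)|\le\hat D_{jz\xi}$ with probability at least $1-2e^{-x}$.*

*Proof.* Let $\varepsilon_i=b_i(\mathbf u^i)-V_i(\mathbf u^i,\mathbf g)$. Then

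$$m\xi\{\hat\ell_{jz\xi}-g_j(z)\}=\sum_i\varepsilon_i-\sum_iG_i(\mathbf g-\tilde{\mathbf g}).\tag{A.4}$$

Given the preceding pairs, $X=X_i(\mathbf u^i,\cdot)$ is predictable and bounded by $R$. Moreover, $\varepsilon_i$ is its integral against the compensated version of $N_i'-N_i''$. The two counting processes have no common jumps, and their intensities $\lambda',\lambda''$ are at most $\bar\lambda$. With $\psi(y)=e^y-1-y$, the variable

$$\exp\Big[\vartheta\varepsilon_i-\int_0^1\{\psi(\vartheta X)\lambda'+\psi(-\vartheta X)\lambda''\}\,dt\Big]$$

is the terminal value of a nonnegative local martingale starting at one. Its conditional mean is therefore at most one.

Take $\vartheta=\pm(R+8\bar\lambda)^{-1}$ and use $\psi(y)\le y^2$ for $|y|\le1$. Successive conditioning gives $E\exp(\vartheta\sum\varepsilon_i-2\bar\lambda\vartheta^2\sum Q_i)\le1$. Hence, with probability at least $1-2e^{-x}$,

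$$\Big|\sum_i\varepsilon_i\Big|\le\frac14\sum_iQ_i+(R+8\bar\lambda)x .$$

Insert this bound and Lemma A.3 into (A.4), noting that $\mathbf g-\tilde{\mathbf g}\in\mathcal U$ and $R\le R^2$. ∎

**Lemma A.5** *(One pass). Assume Conditions 1–3 with $r>1$ and $\varsigma+r>2$, and suppose that $\mathbf g\in\mathcal S$. With probability at least $1-1/(2n)$, the output contains $\mathbf g$, and each of its elements $\mathbf h$ satisfies $\max_j\|h_j-g_j\|_\infty\le C(R^2\epsilon_n)^\kappa$.*

*Proof.* We use the inequality of Theorem 2, which is derived below from Lemmas A.1 and A.2 only. Fix a triple, and let $\bar Q_i$ be the conditional mean of $Q_i$ given the preceding pairs. Independence within a pair and Conditions 1 and 3 give $\bar Q_i\ge2\pi_0^2\rho\,\mathcal E_j(u_j^i)$. Since $u_j^i\in\mathcal H(2L)$, we get $u_j^i(z)\le C\bar Q_i^\kappa$.

We have $0\le Q_i\le R^2$, and $e^{-y}\le1-y/2$ on $[0,1]$. Successive conditioning gives $E\exp\{\sum_i(\bar Q_i/2-Q_i)/R^2\}\le1$. Thus $\sum Q_i\ge\frac12\sum\bar Q_i-R^2x$ with probability at least $1-e^{-x}$. Put $\tau=R^2x/m$. On this event,

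$$\hat D_{jz\xi}\le\sup_{y\ge0}\Big(Cy^\kappa-\frac y{4\xi}\Big)+\frac\xi4+\frac{C\tau}\xi\le C\Big(\xi^{\kappa/(1-\kappa)}+\frac\tau\xi\Big),$$

because $\kappa<1/2$ and $\xi\le1$. These events and those of Lemma A.4 hold for all triples, except with probability at most $3pn^2e^{-x}=1/(2n)$.

If $\tau>1$, the error bound follows from $\|h_j-g_j\|_\infty\le2L$. Otherwise $1/n\le\tau\le1$, so the grid contains some $\xi\in[\tau^{1-\kappa},2\tau^{1-\kappa}]$. For this $\xi$, every grid point $z$ satisfies $|h_j(z)-g_j(z)|\le2\hat D_{jz\xi}\le C\tau^\kappa$. Passing to all $z\in[0,1]$ adds at most $Cn^{-\alpha}\le C\tau^\kappa$. Finally, $\tau\le CR^2\epsilon_n$. ∎

**Lemma A.6** *(Extremal functions). Let $1<r\le2$ and $\varsigma+r>2$. For every sufficiently small $\epsilon>0$, there are a block design satisfying Condition 2 with $c_0=1$ and $M=3$, and a function $u\in\mathcal H(L)$, such that*

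$$\mathcal E_j(u)\le\epsilon,\qquad c\epsilon^\kappa\le\inf_{l\in\mathcal L}\|u-l\|\le\operatorname{osc}(u)\le C\epsilon^\kappa .$$

*Proof.* We use (7) in each example of Section 4.

In Example 1, there are two intervals, $\operatorname{osc}(u)=aw^\varsigma$, and $\mathcal E_j(u)\le a^2w^{2\varsigma+1}$.

In Example 2, $\sum_k|I_k|^{2-r}\le2+Kw^{2-r}\le3$ and $\ell\asymp w^{r-1}$. The oscillation of $u$ on a short interval is at most $C\ell^{\varsigma-1}w$. Hence

$$\operatorname{osc}(u)\asymp w^{\varsigma(r-1)},\qquad\mathcal E_j(u)\le C\ell^{2\varsigma-1}w^2\le Cw^{2\varsigma(r-1)+3-r}.$$

In Example 3, there are $2^k$ intervals of length $w$. For $1\le i\le k$, there are $2^{k-i}$ gaps of length at most $w\omega^{-i}$. The first sum in (7) is therefore at most $2+C_12^kw^{2-r}\le3$. The function $u$ increases by $aw^\varsigma$ on each of the $2^k\asymp w^{r-2}$ short intervals and is constant on all the other intervals. Hence

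$$\operatorname{osc}(u)=a\ell^\varsigma\asymp w^{\varsigma+r-2},\qquad\mathcal E_j(u)\le a^22^kw^{2\varsigma+1}\le Cw^{2\varsigma+r-1}.$$

In each case the ratio of the two exponents is $\kappa$. Choose $w$ so that the bound on $\mathcal E_j(u)$ equals $\epsilon$. For small $w$, we have $\ell\le1/2$. Scaling and (A.3) show that $u\in\mathcal H(L)$ for a sufficiently small fixed $a$.

Finally, $u$ is constant on $[0,1/4]$ and on $[3/4,1]$, with values that differ by $\operatorname{osc}(u)$. On the union of these intervals, the indicator of $[3/4,1]$ has positive $L_2$ distance from the affine functions. Thus $\inf_{l\in\mathcal L}\|u-l\|\ge c\operatorname{osc}(u)$. ∎

**Proof of Theorem 1.** Suppose that two parameter values give the same law, and let $u$ be the difference of their $j$th effects. By (A.2) and Condition 3, $\mathcal E_j(u)=0$. Let $y_1,y_2,\dots$ be the atoms of $\nu$, with masses $w_1,w_2,\dots$. For almost every $t$, $u(Z_j(t))$ is almost surely equal to a single $y_i$.

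By the first part of Condition 2, $\nu$ is purely atomic, and the times corresponding to $y_i$ have measure at least $c_0w_i$. At those times $f_{jt}$ is supported on a set of measure $w_i$, so Hölder's inequality gives $\int f_{jt}^r\,dz\ge w_i^{1-r}$. If $\varsigma+r\ge2$, then $\alpha\ge2-r$, and

$$\sum_iw_i^\alpha\le\sum_iw_i^{2-r}\le M/c_0 .$$

We conclude with a covering argument of the kind used by Besicovitch & Taylor (1954). Remove $y_1,\dots,y_k$ from the interior of the range of $u$, and apply (A.1) to each remaining interval. Subadditivity of $y\mapsto y^\alpha$ gives $\operatorname{osc}(u)\le H\sum_{i>k}w_i^\alpha$. Letting $k\to\infty$ shows that $u=0$.

For the converse, the design of Proposition 1(ii) has

$$\sum_k|I_k|^{2-r}=(1-2\omega)^{2-r}\sum_{i\ge0}(2\omega^{2-r})^i .$$

This is finite when $\varsigma<2-r$, so Condition 2 holds by (7). Conditions 1 and 3 hold for every block design. ∎

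**Proof of Theorem 2.** Let $\delta=\operatorname{osc}(u)>0$ and $\mathcal E=\mathcal E_j(u)$, and let $H$ be the $\alpha$-Hölder constant of $u$. For $0<w\le1$, put

$$\eta=Hw^\alpha/2,\qquad K=\lfloor\delta/(6\eta)\rfloor,\qquad y_k=\min u+(6k-3)\eta .$$

By (A.1), Lemma A.1 applies. Since $\delta\le6\eta(K+1)$ and $w^{r-2}\ge1$,

$$\delta\le C\Big(\frac{\mathcal E}{Hw^{1+\alpha}}+Hw^{\alpha+r-2}\Big).$$

As $\alpha+r>2$, letting $w\to0$ rules out $\mathcal E=0$. Also $\mathcal E\le\delta^2\le H^2$, so we may take $w=(\mathcal E/H^2)^{1/(2\alpha+r-1)}$. This gives

$$\delta\le CH(\mathcal E/H^2)^{(\alpha+r-2)/(2\alpha+r-1)}.\tag{A.5}$$

For $\varsigma\le1$, the net power of $H$ is positive and $H\le2L$, which proves the inequality. For $\varsigma>1$, (A.5) reads $\delta^{r+1}\le CH^{3-r}\mathcal E^{r-1}$. Substituting $H\le C\delta^{1-1/\varsigma}$ from Lemma A.2 yields

$$\delta^{2(r-1)+(3-r)/\varsigma}\le C\mathcal E^{r-1},$$

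that is, $\delta\le C\mathcal E^\kappa$. Lemma A.6 shows that the exponent cannot be increased. ∎

**Proof of Theorem 3.** For (i), apply Lemma A.4 to all triples in both passes, conditioning on the first pass when treating the second. The total failure probability is at most $4pn^2e^{-x}<1/n$.

For (ii), Lemma A.2 gives $R\le Cs$ in the first pass. By Lemma A.5, with probability at least $1-1/(2n)$, the first output contains $\mathbf g$ and has componentwise sup-norm diameter at most $C(s^2\epsilon_n)^\kappa$. Any two of its elements differ in at most $2s$ components. By Lemma A.2 and (6), the second pass then has

$$R\le1+Cs(s^2\epsilon_n)^{\kappa\theta}\le C .$$

Applying Lemma A.5 conditionally on the first pass proves (ii), on an event where also $\mathbf g\in\hat{\mathcal S}$.

On that event, suppose that $d(\mathbf g)>C\epsilon_n^\kappa$. No $\mathbf h\in\hat{\mathcal S}$ can have $h_j=0$ for $j\in\mathcal A$, or $h_j\in\mathcal L$ for $j\in\mathcal C$. Hence $\mathcal A\subset\hat{\mathcal A}$ and $\mathcal C\subset\hat{\mathcal C}$. The reverse inclusions follow from $\mathbf g\in\hat{\mathcal S}$, which proves (iii). ∎

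**Proof of Theorem 4.** Since $p\ge n$, we have $\epsilon_n\asymp\log p/n$. Both $\hat{\mathbf g}$ and $\mathbf g$ lie in $\mathcal G_s$, so Theorem 3 bounds the risk by $Cs\epsilon_n^{2\kappa}+8sL^2/n\le Cs\epsilon_n^{2\kappa}$.

For the lower bounds, take the design and the function $u$ of Lemma A.6 with $\epsilon=\bar\lambda\log p/(32n)$. For a set $S$ of at most $s$ indices, let $P_S$ be the law of the sample when

$$g_j=u\,1\{j\in S\},\qquad\lambda_0(t)=\bar\lambda/2-\sum_{j\in S}Eu(Z_j(t)).$$

By (6), $s\operatorname{osc}(u)\to0$. For large $n$, all these hazards lie in $[\bar\lambda/4,3\bar\lambda/4]$, and the models belong to $\mathcal P$. They have $\mathcal A=\mathcal C=S$ and $d(\mathbf g)\ge c\epsilon_n^\kappa$.

For $j\in S$, let $\lambda$ and $\lambda'$ be the hazards under $P_S$ and $P_{S\setminus\{j\}}$. The counting process likelihood and $\log y\le y-1$ give

$$\mathrm{KL}(P_S,P_{S\setminus\{j\}})=nE_S\!\int_0^1\!Y\Big(\lambda\log\frac\lambda{\lambda'}-\lambda+\lambda'\Big)dt\le nE\!\int_0^1\!\frac{(\lambda-\lambda')^2}{\lambda'}dt\le\frac{4n\,\mathcal E_j(u)}{\bar\lambda}.\tag{A.6}$$

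By the choice of $\epsilon$, this is at most $(\log p)/8$.

Form $s$ disjoint groups of $p_0=\lfloor p/s\rfloor$ indices. Condition (6) implies $s\le n^{1/4}$, so $p_0\ge p^{1/2}$ for large $n$. Let $S=\{J_1,\dots,J_s\}$, where the $J_l$ are independent and $J_l$ is uniform on group $l$. Given the other indices, the mutual information between $J_l$ and the data is at most the average divergence from any fixed law. Taking the law in which group $l$ has no effect, (A.6) bounds it by $(\log p_0)/4$. By Fano's inequality, every estimator of $J_l$ has error probability at least

$$1-\frac{(\log p_0)/4+\log2}{\log p_0}\ge\frac12 .$$

A correct estimate of $\mathcal A$ or $\mathcal C$ reveals $J_1$, which proves (ii).

For (i), estimate $J_l$ by the candidate nearest to $\check{\mathbf g}$ within group $l$. Distinct candidates are at distance $\sqrt2\|u\|$, so an error forces a squared loss of at least $\|u\|^2/2$ in that group. The Bayes risk is therefore at least $s\|u\|^2/4\ge cs\epsilon_n^{2\kappa}$. ∎
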